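\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\jx}[1]{\langle #1\rangle}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The Response Series of Stochastic Recurrent Neural Networks:\\ A Sharp Radius of Convergence over Unbounded Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic recurrent neural networks (SRNNs) process an input signal through noisy hidden dynamics. Lim represented their mean output by a Volterra series, for analytic activations, a fixed time horizon and sufficiently small inputs. We determine how small the input must be for this series to converge uniformly over all time. For a network with $n$ neurons and noise intensity $\eps$, an amplitude of order $\eps^{3n/2}$ suffices. This holds for arbitrary recurrent weights and bounded measurable activations, even though the network may take a time $e^{c/\eps}$ to forget its initial state. For every $n\ge2$ we construct networks showing that the amplitude is optimal up to a power of $\log(1/\eps)$. The proof replaces the spectral gap by a bound on the flux through level sets of the phase of the frequency response.

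\medskip
\noindent{\bf Keywords:} Recurrent Neural Networks, Nonlinear Response, Volterra Series, Metastability, Radius of Convergence
\end{abstract}

\tableofcontents

\section{Introduction}

Recurrent networks are often run on data streams that have no prescribed end. A description of their input--output behavior is most useful in this setting if its accuracy does not deteriorate as the stream grows. The networks for which this is hardest to achieve are those with long memory, such as networks that store information in several attractors.

Response theory describes a noisy network by expanding its mean output in powers of the input. Lim \cite{Lim} used it to obtain a Volterra series, the \emph{memory representation}, whose kernels depend only on the undriven network. That theorem concerns a fixed horizon and inputs below an unspecified threshold. Two questions remain:
\begin{itemize}
\item[(Q1)] \emph{For which input amplitudes does the memory representation converge uniformly over all time?}
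\item[(Q2)] \emph{Does an exponentially long memory force this amplitude to be exponentially small?}
\end{itemize}
We answer (Q1) in the worst case over networks, up to a logarithmic factor when $n\ge2$. The answer to (Q2) is no.

Section 2 gives the model, earlier work and our contributions. Section 3 explains the main ideas informally. The results are stated in Section 4, and Section 5 concludes. All proofs are in the Supplementary Material ({\bf SM}).

\section{Stochastic Recurrent Neural Networks (SRNNs)}

\subsection{Model}

We use the model of \cite{Lim}, with the noise intensity displayed.

\begin{defn}[Continuous-time SRNNs]
For a deterministic input $u:[0,\infty)\to\RR^m$, the hidden state $h_t\in\RR^n$ and the output functional are given by
\begin{equation}\label{model}
dh_t=\big(-\Gamma h_t+\mathbf a(\mathbf Wh_t+\mathbf b)+\mathbf Cu_t\big)dt+\sqrt{2\eps}\,\sigma\,d\mathbf B_t,
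\qquad F_t[u]=\EE f(h_t).
\end{equation}
Here $\mathbf B$ is a Wiener process, $\mathbf a:\RR^n\to\RR^n$ is the activation, $f:\RR^n\to\RR$ is the readout, and $\Gamma,\mathbf W,\mathbf b,\mathbf C,\sigma$ are constant.
\end{defn}

\subsection{Related Work}

The memory representation of \cite{Lim} builds on the linear response theory of Chen and Jia \cite{CJ}. It assumes analytic $\mathbf a$ and $f$, a compactness condition on the hidden state, and an initial density. Volterra and signature expansions of deterministic recurrent systems have been obtained under smoothness and contraction or smallness conditions \cite{GO,FMVB,HR}. For nondegenerate noise and a finite horizon, Girsanov's formula gives regularity in the drift; see Koltai, Lie and Plonka \cite{KLP}. Our Proposition \ref{finite} is an instance of this classical method, and we do not regard it as new.

Over unbounded time, rigorous response theory usually rests on a spectral gap or a mixing assumption \cite{HM,Luc}. The closest results at all orders are convergent expansions of steady states of Langevin dynamics, by Joubaud, Pavliotis and Stoltz \cite{JPS} for periodic forcing and by Iacobucci, Olla and Stoltz \cite{IOS} for constant forcing. Such arguments bound each order through the relaxation of the undriven system. Applied to a multistable network, they guarantee only a radius $e^{-C/\eps}$.

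For finite Markov chains, O'Cinneide \cite{OC} and Thiede, Van Koten and Weare \cite{TVW} bounded the change in the invariant law under static perturbations without using a spectral gap. Their results suggest that the number of states, rather than the mixing time, should govern (Q1). We know of no earlier polynomial bound on the uniform radius for time-dependent forcing of general metastable diffusions.

Three further ideas enter the proofs. The truncation argument of Lemma \ref{trunc} is adapted from Boccardo and Gallou\"et \cite{BG}. Our bound on the frequency response is a counterpart of the eigenvalue sector of Dmitriev and Dynkin \cite{DD}. Our example contains an Erlang clock, the most precise clock with a given number of states \cite{AS}.

\subsection{Main Contributions}

\begin{itemize}
\item[(1)] We prove that the memory representation converges geometrically and uniformly in $t\ge0$ for inputs of amplitude below $c\eps^{3n/2}$ (Theorem \ref{main}). No smoothness, contractivity or reversibility is required, and $c$ does not depend on $\mathbf W$ or $\mathbf b$.
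\item[(2)] We prove that the exponent $3n/2$ cannot be lowered for any $n\ge2$, even for smooth activations and constant inputs (Theorem \ref{sharp}).
\end{itemize}

\section{Response Theory of SRNNs over Unbounded Time}

\subsection{Preliminaries and Notation}

Put $\Sigma=\sigma\sigma^T$ and let $\alpha$ be a bound for $|\mathbf a|$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $n,\Gamma,\Sigma,\alpha$. The memory representation is the series
\begin{equation}\label{series}
F_t[u]=\sum_{k\ge0}F_{t,k}[u],\qquad
F_{t,k}[u]=\int_{0<s_k<\dots<s_1<t}R_f^{(k)}(t,s_1,\dots,s_k)\cdot u_{s_1}\otimes\dots\otimes u_{s_k}\,ds,
\end{equation}
with $F_{t,0}=F_t[0]$. For smooth data, Duhamel's formula identifies the integrand as
\begin{equation}\label{kernel}
\EE\big[P^0_{s_k}(\mathbf Cu_{s_k}\cdot\nabla)P^0_{s_{k-1}-s_k}\cdots(\mathbf Cu_{s_1}\cdot\nabla)P^0_{t-s_1}f(h_0)\big],
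\end{equation}
where $P^0$ is the undriven semigroup. These are the response functions of \cite{Lim}, integrated here over ordered times.

\subsection{Key Ideas and Formal Derivations}

This subsection is heuristic and is not used in the proofs.

Noise dominates the drift at distances below $\eps$. The network therefore resembles a Markov chain with $N\asymp\eps^{-n}$ states, whose rates the input changes by a relative amount $|\mathbf Cu|$. Convergence of \eqref{series} for all time is a question of stability of this chain under \emph{complex} inputs.

Consider a cycle made of $N$ states of symmetric random walk at unit rate, followed by $N$ one-way steps of mean duration $N^{3/2}$. A lap has mean $N^{5/2}$ and variance of order $N^4$, so the slowest oscillation loses a fraction of order $1/N$ of its amplitude per lap. A bias $\zeta$ in the random walk changes the lap time by about $\zeta N^3$, and hence the phase by about $\zeta N^{1/2}$. For imaginary $\zeta$ this phase shift is an amplification. It overcomes the damping when $|\zeta|\asymp N^{-3/2}$.

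To see that nothing worse happens, let $v$ be the response at frequency $\omega$ to a source of unit mass with respect to the invariant law. Invariance bounds the flux through each level set of $|v|$ by $O(1)$. We show that the flux through each level set of $\arg v$ is $O(\sqrt N)$. This bounds the weighted gradient of $v$ by $O(\sqrt N)$ \emph{in each cell separately, at all frequencies}. We can then apply Plancherel's theorem in each cell before summing over cells. The result is a gain of $O(N^{3/2})$, in a norm in which multiplication by a bounded input is harmless.

\section{Main Results}

\subsection{Assumptions}

\begin{ass}\label{ass}
(a) $\Gamma$ is positive stable, $\Sigma$ is positive definite and $0<\eps\le1$.\\
(b) $\mathbf a$, $f$ and $u$ are bounded Borel functions, and $|\mathbf a|\le\alpha$.\\
(c) $h_0$ is independent of the noise and $\EE|h_0|<\infty$.
\end{ass}
This assumption is in force throughout. Equation \eqref{model} is then well posed in law by Girsanov's theorem.

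\subsection{Representations for Output Functionals of SRNNs}

We first record that the series is defined in this generality.

\begin{prop}[Finite horizon]\label{finite}
For each $t$, the representation \eqref{series} holds for every input, with square integrable kernels, and
\[
|F_{t,k}[u]|^2\le\frac{\|f\|_\infty^2}{k!}\Big(\frac1{2\eps}\int_0^t|\Sigma^{-1/2}\mathbf Cu_s|^2ds\Big)^k .
\]
\end{prop}

For a persistent input, this estimate calls for a number of terms proportional to $t$. Our main result has no dependence on $t$.

\begin{thm}[Memory representation over unbounded time]\label{main}
There are $c,C>0$, depending only on $n,\Gamma,\Sigma,\alpha$, such that with
\[
\rho=c\,\eps^{3n/2},\qquad \Lambda=C/\eps+\log(1+\EE|h_0|),
\]
every input and every $k\ge1$ satisfy
\begin{equation}\label{mainbound}
\sup_{t\ge0}|F_{t,k}[u]|\le\|f\|_\infty\Big(1+\frac\Lambda k\Big)^k\Big(\frac{\|\mathbf Cu\|_\infty}{\rho}\Big)^k .
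\end{equation}
In particular, \eqref{series} converges absolutely and uniformly in $t\ge0$ whenever $\|\mathbf Cu\|_\infty<\rho$.
\end{thm}

If $\|\mathbf Cu\|_\infty\le\rho/2$, truncation at order $k$ has error at most $e^\Lambda2^{-k}\|f\|_\infty$ at all times. If $\|\mathbf Cu\|_\infty\le\rho/(2+2\Lambda)$, the factor $e^\Lambda$ can be omitted.

\subsection{Optimality of the Radius}

\begin{defn}[Uniform radius]
The uniform radius $\rho_*$ of an SRNN is the supremum of those $\rho$ for which \eqref{series} converges uniformly in $t\ge0$, for each $f,h_0,u$ satisfying Assumption \ref{ass} and $\|\mathbf Cu\|_\infty<\rho$.
\end{defn}

\begin{thm}[Sharpness]\label{sharp}
Fix $n\ge2$, $\Gamma$, $\sigma$, $\alpha>0$ and $\mathbf C\ne0$. For all sufficiently small $\eps$ there is $\mathbf a\in C_c^\infty(\RR^n;\RR^n)$ with $|\mathbf a|\le\alpha$ such that the SRNN with $\mathbf W=I$ and $\mathbf b=0$ has
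\[
\rho_*\le C\,\eps^{3n/2}\big(\log(1/\eps)\big)^{3n/2-1}.
\]
Uniform convergence fails above this amplitude already for a constant input.
\end{thm}

Thus, for $n\ge2$, the infimum of $\rho_*$ over all weights $\mathbf W,\mathbf b$ and all activations bounded by $\alpha$ is $\eps^{3n/2+o(1)}$.

\section{Conclusion}

The memory representation is valid over unbounded time on a ball of inputs whose radius is polynomial in the noise intensity, however slowly the network mixes. We have found the worst-case exponent for every $n\ge2$. We have not determined the logarithmic factor or the exponent for $n=1$. The activations in Theorem \ref{sharp} are general vector fields that depend on $\eps$. A fixed coordinatewise activation such as $\tanh$ is covered by Theorem \ref{main}, but may admit a larger radius.

\appendix
\section*{Supplementary Material (SM)}

\section{Preliminaries and Mathematical Formulation}

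\subsection{Rescaling and Complex Inputs}

Set $R=1/\eps$ and $x=\Sigma^{-1/2}h/\eps$, and measure time in units of $\eps$. After replacing $\Gamma$ by a similar matrix, the model becomes
\[
dX=(b(X)+U_t)\,dt+\sqrt2\,d\mathbf B,\qquad b(x)=-\Gamma x/R+A(x),\qquad |A|\lesssim1,
\]
where $U=\Sigma^{-1/2}\mathbf Cu$. Write $\jx x=1+|x|/R$. From now on $X$ is the undriven process, with generator $L=\Delta+b\cdot\nabla$ and semigroup $P_t$. For bounded $\CC^n$-valued $U$ define
\begin{equation}\label{girs}
P^U_tf(x)=\EE_x[f(X_t)Z_t],\qquad Z_t=\exp\Big(\frac1{\sqrt2}\int_0^tU\cdot d\mathbf B-\frac14\int_0^tU\cdot U\,ds\Big),
\end{equation}
with the bilinear dot product. For real $U$ this is the driven transition operator.

\subsection{The Invariant Law}

In this subsection, the next, and Sections \ref{aux}--\ref{freqsec}, we assume $A\in C_c^\infty$. No estimate will depend on its derivatives.

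Let $\mathsf S>0$ solve $\Gamma^T\mathsf S+\mathsf S\Gamma=I$. Put $S(x)=x^T\mathsf Sx/R^2$ and $W=e^{\kappa RS}$. For small $\kappa>0$ and large $r_1$, differentiation gives, on $D=\{|x|>r_1R\}$,
\begin{equation}\label{lyap}
L(W^j)\le-c\jx x^2W^j\quad(j=1,2),\qquad (L+U\cdot\nabla)\sqrt{1+S}\le-\frac cR\sqrt{1+S},
\end{equation}
the latter for all real $|U|\le1$.

By the Foster--Lyapunov criterion \cite{MT}, there is a unique invariant law $\pi$. For bounded $g$, $(P_tg-\pi(g))/\jx x$ tends to zero uniformly and exponentially fast. We use this rate only to justify a Fourier transform. The first inequality in \eqref{lyap} gives $\pi(W^2)\le e^{CR}\pi(D^c)$, and in particular $\pi(D^c)\ge e^{-CR}$.

Cover $\RR^n$ by balls $B_j=B(x_j,1/\jx{x_j})$, with $x_0=0$, whose doubles have bounded overlap. Put $\pi_j=\pi(B_j)$. The density of $\pi$ solves $\operatorname{div}(\nabla\pi-b\pi)=0$, and $|b|\lesssim\jx x$. By Harnack's inequality \cite[Theorem 8.20]{GT}, it varies by a bounded factor on each $2B_j$. So do $W$ and $\jx x$. Chaining $O(R)$ balls shows that the density is at least $e^{-C(r)R}$ on $\{|x|\le rR\}$.

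Fix $C_0$ so that the density is at least $e^{-C_0R}$ on $\{|x|\le(r_1+5)R\}$. Call $j$ \emph{near} if $|x_j|\le r_2R$ and \emph{far} otherwise, and let $\mathcal F=\bigcup_{j\text{ far}}2B_j$. Since $\pi(W^2)\le e^{CR}$, we can fix the constant $r_2\ge r_1+5$ so large that
\begin{equation}\label{tail}
\pi(W1_{\mathcal F})\le e^{-12C_0R}.
\end{equation}
The number of near indices is $N\asymp R^n$.

\subsection{Norms}

Let $|g|_j$ and $|g|_j^*$ be the root mean squares of $g$ on $B_j$ and $2B_j$, for Lebesgue measure. With $p=1+1/(2R)\le3/2$ and $1<q\le2$, set
\[
\|g\|_q^q=\int|g|^qW^{1-q}d\pi,\qquad \|g\|_X^p=\sum_j\pi_jW(x_j)^{1-p}|g|_j^p .
\]
Replacing $|g|_j$ by $|g|_j^*$ gives an equivalent norm. Our choice of $p$ ensures $(e^{CR})^{1-1/p}\lesssim1$. H\"older's inequality and \eqref{tail} therefore give
\begin{equation}\label{norms}
\pi(|g|)\lesssim\|g\|_p\lesssim\|g\|_X\lesssim\|g\|_\infty,\qquad \pi_j|g|_j^*\lesssim\|g\|_X,\qquad \|1_{\mathcal F}g\|_p\le e^{-2C_0R}\|g\|_2 .
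\end{equation}
For a function of time and space, let $[g](x)=\|g(\cdot,x)\|_{L^2(ds)}$ and $\|g\|_{\mathcal X}=\|[g]\|_X$.

\section{Proofs of the Main Results}

\subsection{Auxiliary Lemmas}\label{aux}

\begin{lem}\label{trunc}
Let $B$ be a ball of radius $\asymp1$ and $w\in H^1(B;\CC)$. Suppose that $\int_{B\cap\{|w-c|<\delta\}}|\nabla w|^2dx\le K\delta$ for all $c\in\CC$ and $\delta>0$. Then $\int_B|\nabla w|\,dx\lesssim K$.
\end{lem}
\begin{proof}
Scale to $K=1$. Call a closed disc \emph{heavy} if $w$ lies in it on at least half of $B$. Take a heavy disc with center $c$ and radius $d$. For $\delta\ge d$, the function $\min((|w-c|-d)_+,\delta)$ vanishes on half of $B$ and has Dirichlet energy $O(\delta)$. The Sobolev--Poincar\'e inequality, with a fixed exponent $q>2$, gives
\begin{equation}\label{weak}
|\{|w-c|>2\delta\}|\lesssim\delta^{-q/2}.
\end{equation}
Let $T:\CC\to\CC$ be $O(1)$-Lipschitz, equal to the identity on $|\zeta|\le2d$ and to zero on $|\zeta|\ge4d$. Then $T(w-c)$ has energy $O(d)$. By Poincar\'e's inequality, it is within $d/2$ of its mean outside a set of measure $O(1/d)$. Together with \eqref{weak}, this produces a heavy disc of radius $d/2$ whenever $d$ exceeds a constant. We may therefore take $d\lesssim1$. Splitting dyadically in $|w-c|$, Cauchy--Schwarz and \eqref{weak} give $\int_B|\nabla w|\lesssim\sum_{k\ge0}2^{k/2}2^{-kq/4}\lesssim1$.
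\end{proof}

\begin{lem}\label{interior}
If $\omega\in\RR$ and $(i\omega-L)y=g$ on $2B_j$, then, uniformly in $\omega$ and $j$,
\[
|\nabla y|_j+|y|_j\lesssim\jx{x_j}\avg_{2B_j}|y|+|g|_j^* .
\]
\end{lem}
\begin{proof}
Rescale $B_j$ to the unit ball, so that the drift is bounded. Let $\chi$ be a cutoff between $B_j$ and $2B_j$. Test with $\chi^{2k}\bar y$ and take real parts, which removes $\omega$. We obtain
\[
\|\chi^ky\|_{H^1}^2\lesssim\int\chi^{2k-2}|y|^2+\|g\|_{L^2}^2
\le\|y\|_{L^1}^{2/k}\|\chi^ky\|_{L^q}^{2-2/k}+\|g\|_{L^2}^2,\qquad q=\frac{2k-2}{k-2}.
\]
For large fixed $k$ we have $H^1\subset L^q$. Apply Young's inequality and scale back.
\end{proof}

Let $Gg(x)=\EE_x\int_0^\tau g(X_s)ds$, where $\tau$ is the exit time from $D$.

\begin{lem}\label{exterior}
For continuous $g\ge0$ and $1<q\le2$, we have $\|\jx xGg\|_q\lesssim(q-1)^{-1}\|g\|_q$.
\end{lem}
\begin{proof}
By monotone approximation we may take $g$ smooth and replace $D$ by a bounded annulus. Then $y=Gg$ solves $Ly=-g$ with zero boundary values. Convexity of $(y,W)\mapsto y^qW^{1-q}$ gives
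\[
L(y^qW^{1-q})\ge-q(y/W)^{q-1}g-(q-1)(y/W)^qLW .
\]
The left side has $\pi$-integral zero, because $y^qW^{1-q}$ and its gradient vanish on the boundary. By \eqref{lyap} and H\"older's inequality,
$(q-1)\int\jx x^2y^qW^{1-q}d\pi\lesssim\|y\|_q^{q-1}\|g\|_q$. Now use $1\le\jx x^q\le\jx x^2$.
\end{proof}

\subsection{The Frequency Response}\label{freqsec}

For near $j$, fix a smooth bump $\chi_j$ supported in $B_j$, with integral one and bounded $C^1$ norm. Write $v^\circ=v-\int\chi_0v\,dx$.

\begin{lem}\label{freq}
Let $\omega\in\RR$, let $v$ be smooth with at most linear growth, and suppose that $g=(i\omega-L)v$ is bounded. Then there is $J\ge0$, supported in $\mathcal F$, with $\|J\|_2\lesssim e^{2C_0R}\sqrt N\|g\|_X$, such that
\begin{align}
\pi_j|\nabla v|_j&\lesssim\sqrt N\,\|g\|_X&&(j\text{ near}),\label{near}\\
|\nabla v|_j+|v^\circ|_j&\lesssim\avg_{2B_j}\big(\jx xG|g|+J\big)+|g|_j^*&&(j\text{ far}).\label{far}
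\end{align}
\end{lem}

\begin{proof}
By scaling and conjugation, assume $\|g\|_X=1$ and $\omega\ge0$. Write $v=re^{i\theta}$ where $v\neq0$, recalling that $\nabla v=0$ a.e.\ on $\{v=0\}$. Put $M=\omega\pi(r)<\infty$. Let $K=\sqrt{1+M}$ if $\omega\le1$, and $K=1$ otherwise. We prove the lemma with $K$ in place of $\sqrt N$, and then show that $K\lesssim\sqrt N$.

\emph{Step 1: fluxes.} Apply It\^o's formula to the stationary process. Since $\sup_{s\le1}|v(X_s)|$ is square integrable and $Lv\in L^2(\pi)$, we get $\nabla v\in L^2(\pi)$. For $\Phi\in C^2(\CC;\RR)$ with bounded first and second derivatives, we then get
\begin{equation}\label{ito}
\int\sum_k\Phi''(v)[\partial_kv,\partial_kv]\,d\pi+\omega\int\partial_\theta\Phi(v)\,d\pi=\int\Phi'(v)[g]\,d\pi .
\end{equation}
If $\Phi=l(r)\varphi(\theta)$, the first integrand is
\begin{equation}\label{hess}
l''\varphi|\nabla r|^2+2(l'-l/r)\varphi'\,\nabla r\cdot\nabla\theta+(rl'\varphi+l\varphi'')|\nabla\theta|^2 .
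\end{equation}
Take $\varphi=1$ and $l$ convex, zero near $0$, with $0\le l'\le1$. Letting $l''$ approximate $1_I/|I|$, or letting $l'\to1$, gives
\begin{equation}\label{radial}
\int_{r\in I}|\nabla r|^2d\pi\lesssim|I|\quad\text{for every interval }I,\qquad \int r|\nabla\theta|^2d\pi\lesssim1 .
\end{equation}
In particular, $\int_{r<\delta}|\nabla v|^2d\pi\lesssim\delta$.

Let $\mu$ and $\nu$ be the images under $\theta$ of $r|\nabla\theta|^2\pi$ and $\omega r\pi$. Their masses are $O(1)$ and $M$. For a smooth function $\psi$ on the circle, with mean $\bar\psi$, we claim that
\begin{equation}\label{balance}
\Big|\int\psi'd\mu+\int\psi\,d\nu-M\bar\psi\Big|\lesssim\|\psi\|_\infty .
\end{equation}
Take $\varphi'=\psi-\bar\psi$ with $\varphi(0)=0$, and $l(r)=r\chi(r/\delta)$, where $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. The first two terms of \eqref{hess} are at most $C\|\psi\|_\infty\delta^{-1}1_{r<2\delta}|\nabla v|^2$ in modulus. Their integrals are thus $O(\|\psi\|_\infty)$. The same holds for the term $rl'\varphi|\nabla\theta|^2$ and for the right side of \eqref{ito}. Letting $\delta\to0$ proves \eqref{balance}.

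Suppose $\omega\le1$, and let $I$ be an arc with $|I|\le1/K$. Choose $0\le\psi\le1$, supported in an arc of length $O(1/K)$, with $\psi'\gtrsim1/|I|$ on $I$ and $\psi'\ge-CK$ everywhere. Since $\nu\ge0$, \eqref{balance} gives $\mu(I)/|I|\lesssim K+M/K+1\lesssim K$. For longer arcs, $\mu(I)\lesssim K|I|$ is trivial. Consequently
\begin{equation}\label{disc}
\int_{|v-c|<\delta}|\nabla v|^2d\pi\lesssim K\delta\qquad(c\in\CC,\ \delta>0,\ \omega\le1).
\end{equation}
Indeed, the case $|c|\le2\delta$ follows from \eqref{radial}. Otherwise $r\asymp|c|$ on the disc, $r$ ranges over an interval of length $2\delta$, and $\theta$ over an arc of length $O(\delta/|c|)$.

\emph{Step 2: near balls.} On a near ball $2B_j$, put $w=\pi_jv$ and
\[
c_j=\int\chi_jw\,dx,\quad m_j=\int_{2B_j}|w|\,dx,\quad d_j=\int_{2B_j}|\nabla w|\,dx,\quad e_j=\int_{2B_j}(r|\nabla\theta|^2+|g|)\,d\pi .
\]
We have $\sum_je_j\lesssim1$ and $\|w-c_j\|_{L^1(2B_j)}\lesssim d_j$. The density of $\pi$ is comparable to $\pi_j$ on this ball. So \eqref{radial} and Lemma \ref{trunc} give $\int_{2B_j}|\nabla|w||\,dx\lesssim1$. Applying Cauchy--Schwarz to the angular part of $\nabla w$, and testing the equation with $\chi_j$, we find
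\begin{equation}\label{cell}
d_j\lesssim1+\sqrt{m_je_j},\qquad \omega|c_j|\lesssim d_j+e_j,\qquad m_j\lesssim|c_j|+d_j .
\end{equation}
If $\omega>1$, these imply $m_j\lesssim1+\sqrt{m_j}$, and hence $d_j\lesssim1$. If $\omega\le1$, then \eqref{disc} and Lemma \ref{trunc} give $d_j\lesssim K$. In both cases $d_j+\omega|c_j|\lesssim K$. Lemma \ref{interior}, applied to $w-c_j$, and \eqref{norms} now give $\pi_j|\nabla v|_j\lesssim K$.

\emph{Step 3: far balls.} Let $\Omega=\{|x|\le(r_1+1)R\}$ and $\bar v=\int\chi_0v\,dx$. Step 2, the lower bound on the density and Poincar\'e's inequality give
\[
\|v^\circ\|_{H^1(\Omega)}+\omega|\bar v|\lesssim e^{2C_0R}K .
\]
Take a cutoff $\chi$ with bounded derivatives, equal to $0$ on $D^c$ and to $1$ outside $\Omega$. Then $(i\omega-L)(\chi v^\circ)=\chi g+g_1$, where
\[
g_1=-i\omega\bar v\chi-2\nabla\chi\cdot\nabla v-v^\circ L\chi,\qquad\|g_1\|_2\lesssim e^{2C_0R}K .
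\]
It\^o's formula up to time $\tau$, justified by \eqref{lyap}, gives $|\chi v^\circ|\le G|g|+G|g_1|$. Set $J=1_{\mathcal F}(\jx xG|g_1|+\omega|\bar v|)$. Lemma \ref{exterior} gives $\|J\|_2\lesssim e^{2C_0R}K$, and Lemma \ref{interior} applied to $v^\circ$ gives \eqref{far}. For $\omega\le1$, Lemma \ref{exterior} and \eqref{norms} also give
\begin{equation}\label{farmass}
\omega\pi(r1_{\mathcal F})\lesssim\|\jx xG|g|\|_p+\|J\|_p\lesssim R+K .
\end{equation}

\emph{Step 4: $M\lesssim N$ when $\omega\le1$.} Choose $0\le\psi\le1$ with $|\psi'|\lesssim N$ and $\bar\psi\ge1/2$, vanishing at $\arg c_j$ for each near $j$ with $c_j\ne0$. On $2B_j$ we have $|w|\psi(\theta)\lesssim N|w-c_j|$. Thus \eqref{balance} and \eqref{farmass} give
\[
M\lesssim N+R+K+\sum_{j\text{ near}}\min(\omega m_j,N\omega d_j).
\]
By \eqref{cell}, $\omega m_j\lesssim d_j+e_j$. If $m_je_j\le1$, it follows that $\omega m_j\lesssim1$. Otherwise $d_j^2\lesssim m_je_j$, so $(\omega d_j)^2\lesssim(\omega d_j+e_j)e_j$, and hence $\omega d_j\lesssim e_j$. The sum is therefore $O(\sum_j(1+Ne_j))=O(N)$. Since $R\lesssim N$, we conclude that $M\lesssim N+\sqrt{1+M}$. Hence $M\lesssim N$.
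\end{proof}

\begin{lem}\label{gain}
Let $g(s,x)$, $0\le s\le t$, be bounded, Borel in $s$ and smooth in $x$ with bounded derivatives. Let $v(s)=\int_0^sP_{s-s'}g(s')ds'$. With norms taken over $[0,t]$ and $C_1$ independent of $t$,
\[
\|\nabla v\|_{\mathcal X}\le C_1R^{3n/2}\|g\|_{\mathcal X},\qquad\|v^\circ\|_{\mathcal X}\le e^{C_1R}\|g\|_{\mathcal X}.
\]
\end{lem}
\begin{proof}
Extend $g$ by zero in time and subtract $\pi(g(s))$. By \eqref{norms} this increases $\|g\|_{\mathcal X}$ by at most a constant factor, and it does not affect $\nabla v$ or $v^\circ$. Now $v/\jx x$ decays exponentially in time. Its unitary Fourier transform satisfies $(i\omega-L)\hat v=\hat g$ and is smooth by ellipticity, so Lemma \ref{freq} applies at each $\omega$. As $p\le2$, the inequality of Minkowski and Plancherel's theorem give
\[
\int\|\hat g(\omega)\|_X^2d\omega\le\|g\|_{\mathcal X}^2 .
\]

Take $L^2(d\omega)$ norms in \eqref{near}. This gives $\pi_j|[\nabla v]|_j\lesssim\sqrt N\|g\|_{\mathcal X}$ for each near $j$. Since $\pi_j^{1/p}\lesssim\pi_j$ for these indices, they contribute $O(N^{3/2})\|g\|_{\mathcal X}$ to $\|\nabla v\|_{\mathcal X}$.

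Do the same in \eqref{far}, using Minkowski's inequality for the positive operator $G$, which does not depend on $\omega$. Write $[J]$ for the $L^2(d\omega)$ norm of $J$. By Jensen's inequality, the far contribution to $\|\nabla v\|_{\mathcal X}+\|v^\circ\|_{\mathcal X}$ is at most a constant times
\[
\|\jx xG[g]\|_p+\|[J]\|_p+\|g\|_{\mathcal X}\lesssim(R+\sqrt N)\|g\|_{\mathcal X}.
\]
Here we used Lemma \ref{exterior} and $\|[J]\|_p\le e^{-2C_0R}(\int\|J\|_2^2d\omega)^{1/2}$. Finally, the near contribution to $\|v^\circ\|_{\mathcal X}$ is at most $e^{CR}\|\nabla v\|_{\mathcal X}$, by Poincar\'e's inequality on $\{|x|\le(r_2+1)R\}$.
\end{proof}

\subsection{Proof of Proposition \ref{finite}}

The density in \eqref{girs} has the $L^2$ expansion $Z_t=\sum_kI_k$, where $I_k$ is the $k$-fold iterated It\^o integral of $U/\sqrt2$. We have $\EE|I_k|^2=(\frac12\int_0^t|U|^2)^k/k!$. Set $F_{t,k}=\EE f(X_t)I_k$. Cauchy--Schwarz gives the stated bound in the original units. It\^o's isometry and the Riesz representation theorem give square integrable kernels. Moreover, $z\mapsto\EE P_t^{zU}f(X_0)=\sum_kz^kF_{t,k}$ is entire. For smooth data, uniqueness of Taylor coefficients identifies these terms with those given by \eqref{kernel}.\qed

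\subsection{Proof of Theorem \ref{main}}

Let $\|f\|_\infty\le1$. We first show that, for a small constant $c_1$ and all complex inputs,
\begin{equation}\label{stable}
\|U\|_\infty\le c_1R^{-3n/2}\quad\Longrightarrow\quad|P_t^Uf(x)|\le e^{CR}\jx x\quad\text{for all }t,x .
\end{equation}

Assume first that $A,f\in C_c^\infty$. Fix $t$ and solve
\[
\partial_sv=Lv+U_{t-s}\cdot\nabla v,\qquad v(0)=f,
\]
so that $v(t)=P_t^Uf$. By \eqref{girs}, $v$ and its spatial derivatives are bounded on $[0,t]$, and $|v(s)|\lesssim1$ for $s\le2$. We may suppose $t>2$.

Put $\beta=e^{-C_1R}/4$ and $y=\eta(s)e^{\beta s}v$, where $\eta$ is smooth, $\eta(0)=0$ and $\eta=1$ on $[1,\infty)$. Up to a function of $s$ alone, $y$ is the solution in Lemma \ref{gain} with source
\[
g=U_{t-s}\cdot\nabla y+\beta y^\circ+\eta'e^{\beta s}v .
\]
Hence $\|g\|_{\mathcal X}\le(c_1C_1+\frac14)\|g\|_{\mathcal X}+C$. For $c_1\le1/(4C_1)$ we obtain
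\begin{equation}\label{decay}
\|\nabla y\|_{\mathcal X}+\|y^\circ\|_{\mathcal X}\le e^{CR}.
\end{equation}
Since $\frac d{ds}\pi(v)=\pi(U_{t-s}\cdot\nabla v)$, Cauchy--Schwarz in time gives
\[
|\pi(v(s))|\lesssim1+\beta^{-1/2}\pi([\nabla y])\le e^{CR}.
\]
Writing $v=\pi(v)+v^\circ-\pi(v^\circ)$ and using \eqref{decay} again, we get $\|v\|_{L^2([s-1,s]\times\Omega)}\le e^{CR}$ for $2\le s\le t$.

The modulus of $v$ is a weak subsolution:
\[
\partial_s|v|\le(L+\re U_{t-s}\cdot\nabla)|v|+\tfrac14|\im U_{t-s}|^2|v| .
\]
Indeed, the remaining terms in the equation for $|v|$ are $-|v|(|\nabla\theta|^2+\im U_{t-s}\cdot\nabla\theta)$, with $\theta=\arg v$. The local $L^2$-to-$L^\infty$ bound for parabolic subsolutions \cite{ArS}, on unit cylinders, gives $|v(s,x)|\le e^{CR}$ for $x\in D^c$ and $s\le t$. For small $c_1$, $\|U\|_\infty^2/4$ is below the rate $c/R$ in \eqref{lyap}. So $e^{CR}\sqrt{1+S}$ is a supersolution on $D$, and comparison proves \eqref{stable}.

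The bound for $f\in C_c^\infty$ is a bound on the total variation of $P_t^U(x,\cdot)$, so it extends to Borel $f$. For Borel $A$, take uniformly bounded $A_k\in C_c^\infty$ converging to $A$ a.e. The densities of the inputs $A_k+U$ relative to the Ornstein--Uhlenbeck process converge in $L^2$ for fixed $t$. Thus \eqref{stable} passes to the limit.

Now let $U$ be real with $\|U\|_\infty=c_1R^{-3n/2}$. The function $\phi(z)=\sum_kz^kF_{t,k}$ is bounded by $e^\Lambda$ on the unit disc and by $1$ on the real axis. In either half-disc, the harmonic measure of the semicircle at $z$ is at most $2|z|$. Hence $|\phi(z)|\le e^{2\Lambda|z|}$. Cauchy's estimate on $|z|=k/(k+\Lambda)$ gives $|F_{t,k}|\le e^{2k}(1+\Lambda/k)^k$. By homogeneity this is \eqref{mainbound}, with $e^{-2}$ absorbed into $c$.\qed

\subsection{Proof of Theorem \ref{sharp}}

We embed the chain of Section 3.2 in a network and show that a small imaginary input creates an unstable eigenvalue.

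Rotate coordinates so that real multiples of $e_1$ are admissible values of $U$. Multiplying the unit of length by a constant $a$, and that of time by $a^2$, replaces $R$ by $R/a^2$ and multiplies the permitted size of $A$ by $a$. It therefore suffices to construct $A$ bounded independently of $R$.

Put $\ell=D_0\log R$, with $D_0$ a large constant, and let $R\to\infty$. Below, $\delta$ denotes a quantity of the form $R^Ce^{-c\ell}$, where $c,C$ may change from line to line but are independent of $D_0$. Thus $\delta$ is smaller than any prescribed power of $1/R$ once $D_0$ is large. Choose an even integer $m$ with $R\le10m\ell\le2R$, and in this proof set $N=m^n/2$. We use the constant input $ze_1$, with
\begin{equation}\label{z}
z=-2i\beta N^{-3/2}/\ell,
\end{equation}
where $\beta$ is a large absolute constant. Write $P_t^z$ for its semigroup and $L_z=L+z\partial_1$.

\medskip\noindent\emph{Step 1: the drift.} Work in the coordinate $\xi=x/\ell$. Divide the cube $[-5m,5m]^n$ into cells of side $10$. Number their centers $\xi_1,\dots,\xi_{2N}$ along a Hamiltonian cycle of the grid, which exists because $m$ is even and $n\ge2$. Around $\xi_i$, use coordinates $(s,y)\in\RR\times\RR^{n-1}$ and the box $|s|,|y|\le1$.

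For a depth $d_0>0$ fixed below, take a smooth family of potentials $V^\vartheta$ on $[0,1]$, $\vartheta\in[1,2]$, with the following shape. It equals $s^2/2$ near $0$, its only other critical point is a nondegenerate maximum $V^\vartheta(1/2)=\vartheta d_0$, and its slope is $-1$ near $1$. Put $V_i(\pm s)=V^{\vartheta_i^\pm}(s)$ for $s\ge0$. In box $i$ define
\[
Y=(-V_i'(s),-y)\qquad\text{for }|y|\le1/2 .
\]
For $1/2\le|y|\le1$, interpolate the first component to that of one fixed even potential of the same shape, independent of $d_0$ and $\vartheta$.

Join $\xi_i+e_1$ to $\xi_{i+1}-e_2$, and $\xi_i-e_1$ to $\xi_{i-1}+e_2$, by disjoint smooth arcs that lie outside the boxes, match the direction of $Y$ at their ends, and cross only the common face of the two cells. This is possible even when $n=2$. Counterclockwise around box $i$ one meets the arcs to $i+1$, from $i+1$, to $i-1$ and from $i-1$. The same cyclic order can be used on every cell boundary, and it is consistent across common faces. Extend $Y$ smoothly so that the arcs are orbits, using finitely many patterns up to translation. All local estimates below are then uniform in $i$, $R$ and $\vartheta_i^\pm$.

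Fix $r_0<1/2$ so that orbits from the \emph{exit discs} $\{s=\pm1,|y|\le r_0\}$ enter box $i\pm1$ with $|s|<1/4$. These orbits converge to $\xi_{i\pm1}$. The number $r_0$ does not depend on $d_0$, and we set $d_0=r_0^2/16$.

Let $\mathcal K$ be the closure of the forward orbit of the cylinders $\{|s|\le1,|y|\le r_0\}$. Every orbit starting in a small neighborhood of $\mathcal K$ converges to a center $\xi_i$ or a saddle $\xi_i\pm e_1/2$. Choose a cutoff $\chi$, equal to one near $\mathcal K$ and supported in this neighborhood and in the cube. Let $\chi_*$ be a fixed compactly supported cutoff equal to one on $[-2,2]^n$. Define
\[
A(x)=(\chi Y)(x/\ell)+\chi_*(x/R)\,\Gamma x/R .
\]
This field is smooth, compactly supported and bounded independently of $R$.

\medskip\noindent\emph{Step 2: relaxation.} Let $\mathcal M$ be the space of complex measures with norm $\int\jx x\,d|\nu|$, and put $t_1=R^4$. Let $O_i$ be a ball around the $i$th center, of small fixed radius in $\xi$, such that the drift is linear on $3O_i$. Let $\gamma_i$ be the complex measure of mass one proportional to $\exp(-|x-\ell\xi_i|^2/(2\ell)+zx_1)\,dx$. Put $p_i(x)=P^z_{t_1/2}(x,O_i)$. We claim that, in $\mathcal M$,
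\begin{equation}\label{relax}
P_t^z(x,\cdot)=\sum_ip_i(x)\gamma_i+O(\delta\jx x)\qquad(t_1\le t\le2t_1),
\end{equation}
and that $p_j(x)=1_{j=i}+O(\delta)$ if $x$ is in $O_i$ or in an exit disc leading to $i$.

Consider first the undriven process. In the coordinate $\xi$ and time unit $\ell$, it has drift $\chi Y$ near the cube and noise $\sqrt{2/\ell}$. Started in $O_i$, it agrees with an Ornstein--Uhlenbeck process until time $2t_1$, and lies in $O_i$ at any given time in $[t_1/4,2t_1]$, except with probability $\delta$. Started in an exit disc, it follows the orbit into the appropriate $O_i$ in time $O(\ell)$, except with probability $\delta$.

For a general starting point, let $\tau_O$ be the hitting time of $\bigcup O_i$. Any point of the cube can be steered to a center with arbitrarily small control energy, in a rescaled time that depends only on that energy. To do so, move slowly to the support of $\chi$, follow the orbit of $Y$ with speed factor $\max(\chi,\eta)$ for small $\eta$, and push off a saddle if necessary. The Cameron--Martin lower bound for tube probabilities \cite[Chapters 3--4]{FW} then shows that, from the cube, $\tau_O\le T\ell$ with probability at least $R^{-1/2}$, for some $T=T(D_0)$.

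Outside the cube, the drift is a nonnegative multiple of $-\Gamma x$. For large constants $k$ and then $C$, the function $\sqrt{1+S}-CS^{-k}$ is bounded below there, and its image under $L$ is at most $-R^{-2}$. So the mean time to reach the cube is $O(R^2\jx x)$. Repeated attempts give $\EE_x\tau_O=O(R^{5/2}\jx x)$. Variation of constants gives
\begin{equation}\label{mom}
(\EE_x\jx{X_t}^4)^{1/4}\lesssim1+e^{-ct/R}\jx x .
\end{equation}
By the inequalities of Markov and Cauchy--Schwarz, $\EE_x[\jx{X_{R^3}};\tau_O>R^3]\le\jx x/2$ for large $R$. Iterating this up to time $t_1/4$ shows that $\mathbb P_x(X_{t_1/2}\notin\bigcup O_i)\le\delta\jx x$.

Since $n\ge2$, we have $|z|^2t_1\to0$. Thus $Z_t$ is bounded in $L^4$ for $t\le2t_1$, and it has mean one. By H\"older's inequality and \eqref{mom}, $P_t^z$ has norm $O(1)$ on $\mathcal M$ for these $t$, and the exceptional events above remain of size $\delta$, or $\delta\jx x$, under the weight $\jx{X_t}|Z_t|$. For the Ornstein--Uhlenbeck process started in $O_i$, the kernel with input $ze_1$ is an explicit Gaussian with complex mean. It is within $\delta$ of $\gamma_i$ after time $t_1/2$. The Markov property at $t_1/2$ now proves the claim.

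\medskip\noindent\emph{Step 3: transition rates.} In box $i$, let $H(s)=\ell(V_i(s)-zs)$, $Z_0=\sqrt{2\pi/\ell}\,e^{\ell z^2/2}$, and
\[
\varphi(s)=\frac{e^{-H(s)}}{Z_0}\,\frac{\int_s^{\pm1}e^H}{\int_0^{\pm1}e^H}\quad(0\le\pm s\le1),\qquad\varphi(s)=0\quad(|s|>1).
\]
Let $\psi(y)$ be a probability density proportional to $e^{-\ell|y|^2/2}$, cut off smoothly between radii $r_0/2$ and $r_0$. The measure $m_i=\varphi(s)\psi(y)\,ds\,dy$ has mass $1+O(\delta)$, bounded variation, and variation $O(\delta)$ outside $O_i$. Let $\nu_i^0$ and $\nu_i^\pm$ be the measure $\psi(y)dy$ placed on $s=0$ and $s=\pm1$.

The flux $\varphi'+H'\varphi$ is constant on $(-1,0)$ and on $(0,1)$. Integration by parts gives, as measures,
\begin{equation}\label{quasi}
m_iL_z=\sum_\pm k_i^\pm(\nu_i^\pm-\nu_i^0)+O(R^Ce^{-2d_0\ell}),\qquad
k_i^\pm=\Big(\ell^2Z_0\int_{0<\pm s<1}e^H\Big)^{-1}.
\end{equation}
The error comes from the cutoff in $\psi$. By Laplace's method,
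\[
k_i^\pm|_{z=0}=e^{-(\vartheta_i^\pm d_0+o(1))\ell},\qquad k_i^\pm=k_i^\pm|_{z=0}\;e^{\pm(1/2+o(1))z\ell}.
\]
Write the two rates with $\vartheta=1$ as $ke^{\pm\zeta}$. Then $\zeta=-i\beta N^{-3/2}(1+o(1))$ and $\arg k=O(|\zeta|)$.

Choose $\vartheta_i^+=1$ for $i\le N$ and $\vartheta_i^-=1$ for $2\le i\le N$. Set all other $\vartheta_i^-$ equal to $2$, so that the corresponding rates are $O(\delta|k|)$. For $i>N$, choose a common $\vartheta_i^+\in(1,2)$ by continuity so that $k_i^+=kq$ with $q=N^{-3/2}$ at $z=0$. At the value \eqref{z}, $q=N^{-3/2}(1+O(|\zeta|))$. With indices modulo $2N$, define
\[
(Q\phi)_i=\begin{cases}e^\zeta(\phi_{i+1}-\phi_i)+1_{i>1}e^{-\zeta}(\phi_{i-1}-\phi_i),&i\le N,\\ q(\phi_{i+1}-\phi_i),&i>N.\end{cases}
\]
Let $P=P^z_{t_1}$ and $\mu_i=m_iP$. By Step 2, $\mu_i=\gamma_i+O(\delta)$. Combining \eqref{relax} and \eqref{quasi} gives
\begin{equation}\label{inter}
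\mu_iP-\mu_i=\int_{t_1}^{2t_1}(m_iL_z)P_t^z\,dt=t_1k\Big(\sum_jQ_{ij}\mu_j+O(\delta)\Big).
\end{equation}

\medskip\noindent\emph{Step 4: the finite chain is unstable.} Put $\lambda=qw/N$ with $|w|\le10$, and solve $Q\phi=\lambda\phi$ recursively from $\phi_1=1$. For $j\le N$,
\[
\phi_{j+1}-\phi_j=\lambda\sum_{i\le j}e^{-\zeta(2(j-i)+1)}\phi_i .
\]
Since $|\lambda|N^2=O(N^{-1/2})$, iteration gives $\log\phi_{N+1}=\lambda T_N+O(1/N)$, where
\[
T_N=\sum_{1\le i\le j\le N}e^{-\zeta(2(j-i)+1)}=\frac{N(N+1)}2-\frac{\zeta N^3}3(1+o(1)).
\]
The remaining states multiply $\phi$ by $(1+w/N)^N$. So $\lambda$ is an eigenvalue exactly when $e^{\Psi(w)}=1$, where
\[
\Psi(w)=N\log(1+w/N)+\log\phi_{N+1}=w\Big(1+\frac1{2\sqrt N}+\frac{i\beta}{3N}\Big)+O(1/N).
\]
The last constant is absolute once $R$ is large in terms of $\beta$.

The linear part of $\Psi$ equals $2\pi i$ at a point $w_0$ with $\re w_0\ge2\beta/N$. Fix $\beta$ large. By Rouch\'e's theorem, $\Psi-2\pi i$ has a zero in the disc $|w-w_0|<\beta/N$, and $|e^\Psi-1|\ge1/N$ on its boundary. Solving $(\lambda-Q)\phi=g$ by the same recursion shows that
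\begin{equation}\label{res}
\|(\lambda-Q)^{-1}\|\le N^C\quad\text{on this boundary.}
\end{equation}
Throughout the disc, $\re w\ge\beta/N$ and $\arg(kq)=o(1/N)$. Hence $\re(k\lambda)>0$ there.

\medskip\noindent\emph{Step 5: the network is unstable.} Define $\mathsf E:\CC^{2N}\to\mathcal M$ by $\mathsf Ea=\sum a_i\mu_i$, and $\mathsf D:\mathcal M\to\CC^{2N}$ by $\mathsf D\nu=(\nu(p_i))_i$. Step 2 gives $\mathsf{DE}=I+O(\delta)$, and shows that $\nu\mapsto\nu P$ equals $\mathsf{ED}+O(\delta)$ in operator norm. By \eqref{inter}, its matrix on $\mathcal M=\operatorname{ran}\mathsf E\oplus\ker\mathsf D$ is
\[
\begin{pmatrix}I+t_1k(Q^T+O(\delta))&O(\delta)\\ O(t_1|k|\delta)&O(\delta)\end{pmatrix}.
\]
Note that $t_1|k|=O(\delta)$. Taking the Schur complement, $1+t_1k\lambda$ is an eigenvalue whenever $\det(\lambda-Q^T-\mathcal E(\lambda))=0$, where $\mathcal E$ is holomorphic and $O(\delta)$ on the disc of Step 4. For large $D_0$, \eqref{res} shows that on the boundary the ratio of this determinant to $\det(\lambda-Q^T)$ is within $1/2$ of $1$. Rouch\'e's theorem gives a zero inside. We obtain a nonzero $\nu\in\mathcal M$ with
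\[
\nu P=(1+t_1k\lambda)\nu,\qquad|1+t_1k\lambda|>1 .
\]

Choose $f\in C_c^\infty$ with $\nu(f)\ne0$. The measure $\nu$ is a linear combination of at most four probability laws with finite mean. For one of them, taken as the initial law, $\sum_jz^jF_{t,j}[e_1]$ is unbounded in $t$, where inputs are written in terms of $U$.

Suppose that \eqref{series} converged uniformly in $t$ for a real constant input $\rho'e_1$ with $\rho'>|z|$. All but finitely many of its terms would then be bounded by $1$ uniformly in $t$, and Theorem \ref{main} bounds the others. The series at $z$ would be bounded in $t$, a contradiction. Therefore
\[
\rho_*\lesssim|z|\lesssim R^{-3n/2}\ell^{3n/2-1},
\]
which proves the theorem.\qed

\end{document}
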